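# The Rate and Key Trade-off of Exact Secure Aggregation over Two Unreliable Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact secure aggregation over a two-hop network with independent link failures, in which each relay knows only the state of its own incoming links. With reliable links and enough neighbors, the uplink traffic and the secret key can be reduced by any factor at no extra first-hop cost. We show that any first-hop failure probability $q>0$ makes this cost exponential. Let $\Lambda^\star(b)$ be the least first-hop load at which a linear code reduces either resource by an integer factor $b$ with vanishing outage. Then
$$(1-q)^{-b}-e\,b\ln\tfrac1{1-q}\;\le\;\Lambda^\star(b)\;\le\;(1-q)^{-b}.$$
The upper bound is attained by a secure protocol on a sparse cyclic network, which reduces both resources at once. The converse is non-asymptotic and allows any field, topology, subpacketization and randomization. For codes whose server decodes a predetermined family of linear combinations, $(1-q)^{-b}$ is exactly optimal. Over the reals, the communication converse also holds for all nonlinear Lipschitz codes.

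## I. Introduction

### A. Backgrounds

In *secure aggregation* (SA), a server must learn the sum of $K$ model updates and nothing more. Zero-sum keys achieve this without loss of accuracy, provided that every masked update enters the sum exactly once. Link failures make that condition hard to meet.

Weng, Ren, Zhao, Xiao and Skoglund [1] enforce it by coding. In their protocol, SecCoGC, each client sends its masked update to $s$ neighbors, which upload partial sums of a gradient code. Decoding needs $K-s$ partial sums with no missing term. A small $s$ tolerates too few uplink failures, while a large $s$ makes complete partial sums rare. At fixed positive failure probabilities, the outage probability therefore tends to one as $K$ grows, for every choice of $s$ (Remark 1).

This raises the question of what exact SA must cost in such a network, whatever the code. The difficulty is that a relay must combine its inputs without knowing what the other relays received. We determine the price of that ignorance in first-hop traffic, uplink traffic and key.

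### B. Related Works

**Reliable first hop.** Gradient coding [3], [4] assumes a fixed data assignment. Zhang *et al.* [5] found the rate region of hierarchical SA on a reliable cyclic network of degree $s<K$. Per symbol of the sum, each client sends one symbol, each relay sends $1/s$ symbols, and the total key is $\max\{1,K/s-1\}$ symbols. The two hops do not compete.

**Unreliable first hop.** The schemes in [6]–[8] trade one hop against the other, but the relays are told the whole erasure pattern before they aggregate. The capacity result in [9] lets the relays communicate with each other, and [10] uses two rounds. Collaborative relaying [11] needs only local link states, but returns an unbiased estimate of the sum. Closest to this paper are [1], [2], which seek the exact sum from local link states and analyze particular codes. We know of no published converse relating the two hops in that model.

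**Tools.** We use the area theorem for erasure channels [12] and filtrations of Harder–Narasimhan type [13], which were developed for linear codes in [14]. Lemma 3 is an integrated, subspace-valued version of the inequality $\Pr_{a^t}(\mathcal A)\ge\Pr_a(\mathcal A)^t$ for increasing events and $0<t\le1$ [15]. Linearizing a real-valued protocol goes back to Abelson [16]. Our protocol combines known ingredients: disjoint groups [3], addition of aligned MDS-coded pieces [6], and zero-sum keys [1], [5]. The main novelty is the converse.

### C. Contributions

**(C1)** We give a secure protocol with constant load and vanishing outage. It reduces both uplink and key by a factor $b$ at first-hop load $(1-q)^{-b}$ (Theorem 1).

**(C2)** We prove that, among all linear codes, this load is optimal within a factor $e$, and within a factor that tends to one exponentially fast in $b$ (Theorem 2, Corollary 1). The key bound holds even when the uplink is unlimited.

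**(C3)** We prove exact optimality for every $b$ and $q$ in a class of codes that contains SecCoGC (Theorem 3).

**(C4)** In the real-valued setting of [1], we extend the communication converse to nonlinear Lipschitz codes (Theorem 4).

## II. System Model and Preliminaries

### A. Communication and Network Model

There are $K$ clients and any finite number of relays. Client $i$ holds $X_i\in\mathbb F^D$, and the server wants $\Sigma=\sum_iX_i$.

Each client-to-relay link works with probability $a=1-q\in(0,1)$. Each uplink works with probability $1-p>0$. All links are independent. Let $S_j\subseteq[K]$ be the set of clients whose link to relay $j$ works, $A$ the set of relays whose uplink works, and $\tau$ the collection of all link states.

Clients know no link states, relay $j$ knows $S_j$, and the server knows $\tau$. The headers that inform the server do not grow with $D$ and are not counted. The case in which the relays are the clients themselves is covered in Remark 3.

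### B. Codes and Rates

Let $\omega$ contain all keys and other randomness. It is independent of $\tau$ and of the inputs. Client $i$ sends relay $j$ a function of $(X_i,\omega)$ of length $m_{j,i}(\omega)$. Zero lengths are allowed, so every topology is covered. Relay $j$ uploads a function of $S_j$, $\omega$ and the messages it received, of length $m_j(S_j,\omega)$. The rates per client are
$$R_1=\frac1{KD}\,\mathbb E\sum_{i,j}m_{j,i},\qquad R_2=\frac1{KD}\,\mathbb E\sum_jm_j .$$

A code is *linear* if all its encoders are affine for fixed $(\omega,\tau)$. *Success* is an event, determined by $(\omega,\tau)$, on which the server recovers $\Sigma$ for every input. Its probability is $P_S=1-P_O>0$. The *load* and the *uplink gain* are
$$\Lambda=\frac{(1-p)R_1}{P_S},\qquad G=\frac{P_S}{(1-p)R_2}.$$
Thus $G=1$ corresponds to delivering all $K$ updates separately.

We identify linear functionals of the inputs with vectors in $(\mathbb F^D)^K$. Let $\pi_i$ be the $i$-th projection. For a subspace $V$, let $V[T]$ consist of its vectors that vanish outside $T\subseteq[K]$.

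Let $Q_{j,i}\subseteq\mathbb F^D$ be the row space of the message from client $i$ to relay $j$, and put $Q_j=\bigoplus_iQ_{j,i}$. The row space $U_j$ of the upload of relay $j$ depends only on $(\omega,S_j)$, and
$$U_j\subseteq Q_j[S_j].\tag{1}$$
With $\Delta=\{(v,\dots,v):v\in\mathbb F^D\}$, success implies
$$\Delta\subseteq\sum_{j\in A}U_j.\tag{2}$$

**Definition 1.** A linear code is a *fixed-space code* if there is a deterministic $V_0\supseteq\Delta$ such that success implies $\sum_{j\in A}(U_j\cap V_0)=V_0$.

For SecCoGC, $V_0$ is the row space of the gradient code. For a protocol that recovers every masked update, $V_0$ is the whole space.

### C. Threat Model

For statements about security, $\mathbb F$ is finite, the inputs $X$ are independent and uniform, and entropies are in base $|\mathbb F|$. Following [5], a code is *secure* if two conditions hold:

- The messages addressed to any one relay are independent of $X$.
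- The messages $M$ received by the server satisfy $I(X;M\mid\Sigma,\tau)=0$.

The *key rate* and the *key gain* are
$$R_Z=\frac{H(\omega)}{KD},\qquad G_Z=\frac{P_S}{R_Z+1/K}.$$

## III. Secure Block-Sum Aggregation

Consider the cyclic network with $K$ relays, in which client $i$ reaches relays $i+1,\dots,i+s$ modulo $K$. Fix an integer $b\ge1$ and $\delta\in(0,1)$, and put
$$n=s-b+1,\qquad D=\lfloor(1-\delta)(1-p)a^bn\rfloor,\qquad c=\lfloor(1+\delta)a^b(n/b+2)\rfloor+1 .$$
Assume $D\ge b$ and $|\mathbb F|\ge n$. A smaller field is handled by grouping symbols into an extension field, and longer updates are cut into segments. Let $g_1,\dots,g_n$ be the coordinate functionals of an $(n,D)$ Reed–Solomon code.

Split the clients into $L=\lceil K/b\rceil$ consecutive blocks of size $b$, the last possibly shorter. Each block is served by the $n$ relays that follow its last member.

- *Keys.* Identify $\mathbb F^D$ with the extension field of degree $D$. Draw block keys $N_1,\dots,N_L$ uniformly subject to $\sum_lN_l=0$. Give the members of each block public multipliers $\alpha_i$ that are linearly independent over $\mathbb F$ and sum to $1$. (Take any independent family and divide by its sum.) Client $i$ in block $l$ receives the key $\alpha_iN_l$.
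- *First hop.* Client $i$ sends $g_r(X_i+\alpha_iN_l)$ to the $r$-th relay of its block.
- *Relaying.* For each block that it heard completely, a relay adds the symbols of that block. It uploads these sums, padded to length $c$. If there are more than $c$ sums, it uploads zeros.
- *Decoding.* From any $D$ sums of block $l$, the server recovers $N_l+\sum_{i\in\text{block }l}X_i$. Adding over the blocks gives $\Sigma$.

This is a fixed-space code, with $V_0$ spanned by the block sums.

**Theorem 1 (Achievability).** *Fix $b,p,q$. Let $K\to\infty$ with $s\le K/2$ and $s/\ln K\to\infty$, and take $\delta=(\ln K/s)^{1/3}$. The protocol is secure for all large $K$, its outage probability tends to zero, and*
$$(1-p)R_1\to a^{-b},\qquad(1-p)R_2\to\frac1b,\qquad R_Z\to\frac1b .$$

*Proof.* See Appendix A.

Over $\mathbb R$, the same communication rates and outage probability hold with the Gaussian zero-sum keys of [1] in place of $\alpha_iN_l$.

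**Remark 1 (Comparison with SecCoGC).** Let $p>0$. If $s\le pK/2$, Hoeffding's inequality shows that $K-s$ uplinks work with probability at most $e^{-p^2K/2}$. If $s>pK/2$, a complete partial sum exists with probability at most $Ka^{pK/2}$. Hence the success probability of SecCoGC tends to zero uniformly in $s$.

## IV. Converse Analysis

### A. All Linear Codes

**Theorem 2.** *Every linear code, over any field and for any $K$ and $D$, satisfies $\Lambda\ge1/a$ and*
$$\Lambda^{\Lambda/(\Lambda-1)}\;\ge\;a^{-G}.\tag{3}$$
*If the code is secure, (3) also holds with $G_Z$ in place of $G$.*

*Proof.* See Appendices B and C.

The idea is as follows. A useful part of an upload of relay $j$ lies in the span of the target and the other uploads. That span is independent of $S_j$, so it must contain vectors that avoid a fresh erasure pattern. We assign each direction in a client's space a price that measures how rarely such vectors reach it. The load bounds these prices from above, and low prices force the server's row space to be large.

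For an integer $b\ge1$, consider sequences of secure linear codes with
$$K\to\infty,\qquad P_O\to0,\qquad\limsup\,\min\{(1-p)R_2,R_Z\}\le1/b.$$
Let $\Lambda^\star(b)$ be the infimum of $\liminf(1-p)R_1$ over these sequences.

**Corollary 1.** $\;\max\{a^{-b}/e,\;a^{-b}-e\,b\ln(1/a)\}\le\Lambda^\star(b)\le a^{-b}$.

*Proof.* Theorem 1 gives the upper bound. Put $y=b\ln(1/a)$. By Theorem 2, every finite limit point $\Lambda$ of the loads satisfies $e^y\le\Lambda\cdot\Lambda^{1/(\Lambda-1)}\le e\Lambda$. The first of these inequalities also reads $\ln\Lambda\ge y(1-1/\Lambda)$. Hence $\Lambda\ge e^y(1-y/\Lambda)\ge e^y-ey$. ∎

For $q=1/2$, the bounds compare as follows.

| Gain $b$ | 4 | 6 | 8 |
|---|---|---|---|
| Load required by (3), rounded down | 12.9 | 59.6 | 250.3 |
| Load achieved by Theorem 1 | 16 | 64 | 256 |

### B. Exact Optimality for Fixed-Space Codes

**Theorem 3.** *Every fixed-space code satisfies $\Lambda\ge a^{-G}$. If it is secure, it also satisfies $\Lambda\ge a^{-G_Z}$. Within this class, the optimal load at every integer gain $b$ is therefore exactly $a^{-b}$.*

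*Proof.* See Appendix D.

### C. Nonlinear Codes over the Reals

**Theorem 4.** *Let $\mathbb F=\mathbb R$, and let the inputs have a joint density and be independent of $(\omega,\tau)$. Suppose that the encoders and the decoder are locally Lipschitz for each $(\omega,\tau)$. Let $P_S>0$ be the probability that the output equals $\Sigma$. Then $\Lambda\ge1/a$ and (3) hold.*

*Proof.* See Appendix E.

Some regularity is necessary here, since an unrestricted map can pack many real numbers into one.

**Remark 2 (Role of local knowledge).** Let $p=0$, and suppose that the relays know all link states. Send every update to $r=\lceil\log_{1/q}(2K)\rceil$ common relays. In the spirit of [6], let each relay upload the sum of the updates that no earlier relay heard. Then $P_S\ge1/2$, $\Lambda\le2r$ and $G\ge K/(2r)$. The load is logarithmic in the gain, whereas Theorem 2 makes it exponential. No argument that reveals the link states to the relays can therefore prove (3).

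**Remark 3 (Clients as relays).** In [1], relay $j$ is client $j$ and always knows $X_j$. Theorem 1 still holds, including security against a relay that knows its own client key. Theorem 2 holds with $\Lambda=(1-p)(R_1+1)/(aP_S)$. Both facts are checked in the appendices.

## V. Conclusion

When relays see only their own incoming links, each further unit of uplink gain or key gain multiplies the required first-hop load by essentially $1/(1-q)$. Block-sum aggregation attains this law with constant load and vanishing outage. It is exactly optimal among fixed-space codes, and its load is optimal among all linear codes up to an additive term linear in the gain.

Three questions are not settled here: whether that additive term can be removed, what the exact load is at non-integer gains, and whether nonlinear codes over finite alphabets obey the same law.

## References

[1] S. Weng, C. Ren, Y. Zhao, M. Xiao, and M. Skoglund, "Coding-enforced robust secure aggregation for federated learning under unreliable communication," arXiv:2507.07565.

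[2] S. Weng *et al.*, "Cooperative gradient coding," *IEEE Trans. Commun.*, 2025.

[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[4] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[5] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji, and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564.

[6] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," *ISIT*, 2020.

[7] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," *IEEE J. Sel. Areas Commun.*, 2022.

[8] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116.

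[9] Q. Lu, J. Cheng, W. Kang, and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496.

[10] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705.

[11] M. Yemini *et al.*, "Robust federated learning with connectivity failures: A semi-decentralized framework with collaborative relaying," arXiv:2202.11850.

[12] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[13] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.

[14] H. Randriambololona, "Harder–Narasimhan theory for linear codes," arXiv:1609.00738.

[15] G. Grimmett, *Percolation*, 2nd ed., Springer, 1999, Ch. 2.

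[16] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Sec. 3.1.

## Appendix A: Proof of Theorem 1

*Outage.* A relay serves at most $n/b+2$ blocks. Its full-size blocks are complete independently with probability $a^b$, and at most one block is shorter. By the Chernoff bound, the relay has more than $c$ sums with probability at most $e^{-\delta^2a^bn/(3b)}$.

For a given block, each of its $n$ relays independently hears the whole block and has a working uplink with probability at least $(1-p)a^b$. A second Chernoff bound and a union bound give
$$P_O\le Ke^{-\delta^2a^bn/(3b)}+Ke^{-\delta^2(1-p)a^bn/2}.$$
This tends to zero because $\delta^2n/\ln K\to\infty$.

*Rates.* We have $R_1=n/D$, $R_2=c/D$ and $R_Z=(L-1)/K$. The limits follow from $\delta\to0$.

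*Server security.* Given $\tau$, the uploads are functions of the $L$ masked block sums. For every input, these are uniform among the $L$-tuples with total $\Sigma$.

*Relay security.* From block $l$, a relay sees symbols masked by $g_r(\alpha_iN_l)$ for a single $r$. A nontrivial linear combination of these masks equals $g_r(\alpha N_l)$ for some $\alpha\ne0$, so it is a nonzero functional of $N_l$. The masks within a block are therefore jointly uniform.

Relay $j$ does not serve the block of client $j$. For large $K$ there is also another block that it does not serve. Any $L-1$ block keys are independent, so all its masks are jointly uniform, even given the key of client $j$. ∎

## Appendix B: Auxiliary Lemmas on Random Subspaces

Let $E\ne0$ be a finite-dimensional space, and write $\dim(Y\bmod W)=\dim((Y+W)/W)$. For a chain $0=W^0\subset\dots\subset W^r=E$, put
$$\operatorname{gr}_kY=\big((Y\cap W^k)+W^{k-1}\big)/W^{k-1},\qquad d_k(Y)=\dim\operatorname{gr}_kY.$$
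Then
$$\dim(Y\cap W^k)=\sum_{l\le k}d_l(Y),\qquad\dim(Y\bmod W^k)=\sum_{l>k}d_l(Y).$$
By the modular law, $\operatorname{gr}_kY$ is the intersection of the images of $Y$ and $W^k$ in $E/W^{k-1}$.

### A. The Price Function

Let $\Phi$ be a random subspace of $E$ that takes finitely many values. Choose $W^1\ne0$ to maximize $\mathbb E\dim(\Phi\cap W)/\dim W$, and call the maximum $\eta_1$. It is attained because the ratio takes finitely many values. Repeat with the image of $\Phi$ in $E/W^1$, and continue until $E$ is exhausted.

This produces a chain with densities $1\ge\eta_1\ge\dots\ge\eta_r\ge0$. The densities are ordered because, at step $k$, the competitor $W^{k+1}/W^{k-1}$ has a ratio that is a weighted mean of $\eta_k$ and $\eta_{k+1}$.

By construction, $\operatorname{gr}_k\Phi$ is *balanced with density $\eta_k$*. This means that $\mathbb E\dim(\operatorname{gr}_k\Phi\cap Y)\le\eta_k\dim Y$ for all $Y\subseteq W^k/W^{k-1}$, with equality for the whole space. Since $\operatorname{gr}_k(\Phi\cap Y)\subseteq\operatorname{gr}_k\Phi\cap\operatorname{gr}_kY$, every fixed $Y\subseteq E$ satisfies
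$$\mathbb E\,d_k(\Phi\cap Y)\le\eta_k\,d_k(Y),\quad\text{with equality if }Y\supseteq W^k.\tag{4}$$

For $\lambda>0$, let $W_\lambda(\Phi)=W^k$, where $k$ is the number of densities that are at least $\lambda$. Define the *price*
$$w_\Phi(Y)=\sum_k\frac{d_k(Y)}{\eta_k}=\int_0^\infty\dim\big(Y\bmod W_\lambda(\Phi)\big)\,\frac{d\lambda}{\lambda^2},\tag{5}$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. The function $w_\Phi$ is deterministic, since it is built from the law of $\Phi$.

**Lemma 1.**

1. *$w_\Phi$ is increasing, and $w_\Phi(Y+Y')\le w_\Phi(Y)+w_\Phi(Y')$.*
2. *$\mathbb E\,w_\Phi(\Phi\cap Y)\le\dim Y$ for every fixed $Y$.*
3. *If $\Phi'\subseteq\Phi$ almost surely, then $w_\Phi\le w_{\Phi'}$.*

*Proof.* Part 1 follows from the integral in (5), and part 2 follows from (4).

For part 3, it suffices to show that $W'=W_\lambda(\Phi')$ lies in $W=W_\lambda(\Phi)$. Put $Y=W+W'$ and $Z=W\cap W'$, and suppose that $m=\dim(Y/W)=\dim(W'/Z)$ is positive. Summing (4) for $\Phi$ over the densities below $\lambda$ gives
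$$\mathbb E[\dim(\Phi\cap Y)-\dim(\Phi\cap W)]<\lambda m.$$
Summing (4) for $\Phi'$ over its densities that are at least $\lambda$ gives
$$\mathbb E[\dim(\Phi'\cap W')-\dim(\Phi'\cap Z)]\ge\lambda m.$$
But $(\Phi'\cap W')/(\Phi'\cap Z)$ embeds in $(\Phi\cap Y)/(\Phi\cap W)$, which is a contradiction. ∎

### B. Independent Intersections

Define
$$\theta(\Phi)=\frac{\mathbb E\dim\Phi}{\dim E},\qquad\mu(\Phi)=\min_{W\subsetneq E}\frac{\mathbb E\dim(\Phi\bmod W)}{\dim(E/W)}.$$
If $\Phi$ is balanced with density $\eta$, then $\mu(\Phi)=\theta(\Phi)=\eta$.

**Lemma 2.** *Let $\Phi,\Phi'$ be independent, and let $\Psi\subseteq\Phi\cap\Phi'$. Then $\mu(\Psi)\le\theta(\Phi)\theta(\Phi')$. If $\Phi$ and $\Phi'$ have the same law, then $\mu(\Psi)\le\mu(\Phi)^2$.*

*Proof.* Assume $\mu(\Psi)>0$. Use the integral in (5), and then Lemma 1 conditionally on $\Phi'$:
$$\mu(\Psi)\,w_\Phi(E)\le\mathbb E\,w_\Phi(\Psi)\le\mathbb E\,w_\Phi(\Phi\cap\Phi')\le\mathbb E\dim\Phi'.$$
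Since $\sum_k\eta_kd_k(E)=\mathbb E\dim\Phi$, Jensen's inequality gives $w_\Phi(E)\ge\dim E/\theta(\Phi)$. This proves the first claim.

For the second, apply the first in $E/W$, where $W$ attains $\mu(\Phi)$. The images of $\Phi$ and $\Phi'$ both have $\theta=\mu(\Phi)$, and passing to a quotient cannot decrease $\mu(\Psi)$. ∎

### C. Interpolating the Failure Probability

For $t\ge0$, let $T_t\subseteq[K]$ contain each client independently with probability $a^t$. Put
$$h(x)=\int_0^1x^{-t}\,dt=\frac{1-1/x}{\ln x},\qquad h(1)=1,\quad h(\infty)=0.$$
The integral shows that $h$ is convex and decreasing.

**Lemma 3.** *Let $\phi$ be an increasing map from subsets of $[K]$ to subspaces of $E$, and let $\Phi_t=\phi(T_t)$. Then*
$$\int_0^1\mathbb E\dim\Phi_t\,dt\;\ge\;\dim E\cdot h\!\left(\frac{w_{\Phi_1}(E)}{\dim E}\right).$$

*Proof.* First suppose that $\Phi_1$ is balanced with density $\eta>0$. For independent $T_t$ and $T'_{t'}$, the intersection has the law of $T_{t+t'}$, and
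$$\phi(T_t\cap T'_{t'})\subseteq\phi(T_t)\cap\phi(T'_{t'}).$$
Iterating the second claim of Lemma 2 gives $\mu(\Phi_u)\ge\eta^u$ for $u=1,\frac12,\frac14,\dots$. For these $u$, the first claim gives $\theta(\Phi_t)\theta(\Phi_{u-t})\ge\eta^u$. The continuous function $g(t)=\ln(\theta(\Phi_t)/\eta^t)$ therefore satisfies
$$g(t)+g(u-t)\ge0\qquad(0\le t\le u).\tag{6}$$

Let $\Gamma(x)=\int_0^xg$. Given $x\in(0,1]$, choose $u$ as above with $u/2<x\le u$. The interval $[u-x,x]$ is symmetric about $u/2$, so (6) gives $\Gamma(x)\ge\Gamma(u-x)$. Since $u-x<u/2$, repeating this step drives the argument to zero. Hence $\Gamma\ge0$ on $[0,1]$.

Using $e^g\ge1+g$ and integrating by parts,
$$\int_0^1\theta(\Phi_t)\,dt-h(1/\eta)\ge\int_0^1\eta^tg(t)\,dt=\eta\,\Gamma(1)+\ln\frac1\eta\int_0^1\eta^t\,\Gamma(t)\,dt\ge0 .$$

In general, take the chain of $\Phi_1$ and apply this bound to each increasing map $\operatorname{gr}_k\phi$ with $\eta_k>0$. Summing gives
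$$\int_0^1\mathbb E\dim\Phi_t\,dt\ge\sum_kd_k(E)\,h(1/\eta_k).$$
Jensen's inequality and (5) finish the proof. ∎

**Lemma 4 (Area identity, cf. [12]).** *For a subspace $V$ of a direct sum of $K$ finite-dimensional spaces,*
$$-\frac d{dt}\,\mathbb E\dim V[T_t]=\ln\frac1a\,\sum_i\mathbb E\dim\pi_i(V[T_t]).$$

*Proof.* The expectation is multilinear in the $K$ inclusion probabilities. Its $i$-th partial derivative is
$$\mathbb E\big[\dim V[T_t\cup\{i\}]-\dim V[T_t\setminus\{i\}]\big]=\mathbb E\dim\pi_i(V[T_t\cup\{i\}])=a^{-t}\,\mathbb E\dim\pi_i(V[T_t]).$$
Each inclusion probability has derivative $a^t\ln a$. ∎

## Appendix C: Proof of Theorem 2

For a subspace $Y\subseteq(\mathbb F^D)^K$, let $w_i^Y$ be the price function of the random subspace $\pi_i(Y[T_1])\subseteq\mathbb F^D$. Here $Y$ is held fixed and only $T_1$ is random. Put $c_i(Y)=w_i^Y(\mathbb F^D)/D$.

The subspace $\pi_i(Y[T_1])$ is zero whenever $i\notin T_1$. All its densities are therefore at most $a$, and $c_i(Y)\ge1/a$.

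Let $\mathcal E$ be the success event, and put
$$V=\Delta+\sum_{j\in A}U_j,\qquad V_j=\Delta+\sum_{l\in A\setminus\{j\}}U_l.$$

*Step 1: The load bounds the prices.* Suppose that $\mathcal E$ holds, and let $v\in\mathbb F^D$. By (2), $(v,\dots,v)=\sum_{j\in A}u_j$ with $u_j\in U_j$. Solving for $u_j$ shows that $u_j\in V_j$. By (1), $u_j$ is supported on $S_j$ and $\pi_i(u_j)\in Q_{j,i}$. Hence, for every $i$,
$$\mathbb F^D=\sum_{j\in A}\big(\pi_i(V_j[S_j])\cap Q_{j,i}\big).$$
Since $V_j\subseteq V$, parts 1 and 3 of Lemma 1 give
$$\mathbf 1_{\mathcal E}\,D\,c_i(V)\le\sum_{j\in A}w_i^{V_j}\big(\pi_i(V_j[S_j])\cap Q_{j,i}\big).\tag{7}$$

Condition on $\omega$, $A$ and $(S_l)_{l\ne j}$. This fixes $V_j$ and $Q_{j,i}$, while $S_j$ still has the law of $T_1$. By part 2 of Lemma 1, the $j$-th term of (7) has conditional mean at most $\dim Q_{j,i}\le m_{j,i}$. Averaging over $i$ and dividing by $DP_S$ yields
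$$\frac1K\sum_i\mathbb E[c_i(V)\mid\mathcal E]\le\Lambda.\tag{8}$$
In particular, $\Lambda\ge1/a$.

*Step 2: The prices bound the dimension.* For each value of $V$, integrate Lemma 4 over $[0,1]$ and apply Lemma 3 to each map $T\mapsto\pi_i(V[T])$. This gives
$$\dim V\ge D\ln\frac1a\,\sum_ih(c_i(V)).$$
Since $h$ is convex and decreasing, (8) implies
$$\mathbb E[\mathbf 1_{\mathcal E}\dim V]\ge P_S\,KD\,\ln\frac1a\;h(\Lambda).\tag{9}$$

*Step 3: The dimension bounds the uplink and the key.* On $\mathcal E$ we have $V=\sum_{j\in A}U_j$. Since $A$ is independent of the message lengths,
$$\mathbb E[\mathbf 1_{\mathcal E}\dim V]\le(1-p)KDR_2=P_SKD/G.\tag{10}$$
Now suppose that the code is secure. The messages $M$ are a function of $(X,\omega,\tau)$, so
$$H(\omega)\ge H(M\mid X,\tau)=H(M\mid\Sigma,\tau)\ge H(M\mid\Sigma,\omega,\tau)=\mathbb E\dim V-D.$$
The first equality is server security. The last holds because $M$ is affine in the uniform input. Hence
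$$\mathbb E[\mathbf 1_{\mathcal E}\dim V]\le KD(R_Z+1/K)=P_SKD/G_Z.\tag{11}$$
Combining (9) with (10) gives $G\ln(1/a)\le1/h(\Lambda)=\frac{\Lambda}{\Lambda-1}\ln\Lambda$, which is (3). Using (11) instead gives the claim for $G_Z$. ∎

*The case of Remark 3.* Set $Q_{j,j}=\mathbb F^D$, which adds one to $R_1$. Now $S_j$ has the law of $T_1$ conditioned on $j\in T_1$. This multiplies the bound on the mean of each nonnegative term in (7) by at most $1/a$. The rest of the proof is unchanged.

## Appendix D: Proof of Theorem 3

For a subspace $Y$ of a direct sum indexed by the clients, let $\sigma(Y)=\sum_i\dim\pi_i(Y)$.

*Step 1: A chain adapted to $V_0$.* Choose a nonzero $Z_1\subseteq V_0$ that minimizes $\sigma(Z)/\dim Z$. Call the minimum $\beta_1$, and put $W^1=\bigoplus_i\pi_i(Z_1)$. Minimality gives $V_0\cap W^1=Z_1$. The quotient by $W^1$ is again a direct sum over the clients, so we can repeat with the image of $V_0$.

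Since $V_0\supseteq\Delta$, the resulting chain ends at the whole space. Write $v_k=d_k(V_0)$. By construction,
$$\dim(W^k/W^{k-1})=\beta_kv_k,\qquad\sigma(Z)\ge\beta_k\dim Z\quad\text{for all }Z\subseteq\operatorname{gr}_kV_0.\tag{12}$$
In particular, $\sum_k\beta_kv_k=KD$.

Also $\beta_k\le\beta_{k+1}$. Indeed, at step $k$ the image of $V_0\cap W^{k+1}$ is a competitor of dimension $v_k+v_{k+1}$, and its value of $\sigma$ is at most $\beta_kv_k+\beta_{k+1}v_{k+1}$.

Define
$$w(Y)=\sum_k\beta_ka^{-\beta_k}d_k(Y).$$
The coefficients are nondecreasing, so $w$ is a nonnegative combination of the functions $\dim(Y\bmod W^{k-1})$. It is therefore subadditive.

*Step 2: One relay.* Fix $\omega$, $j$ and $k$, and let $Z=\operatorname{gr}_k(V_0\cap Q_j)$. It lies in $\operatorname{gr}_kQ_j$, which is a direct sum over the clients. By (12),
$$\beta_k\dim Z\le\sigma(Z)\le d_k(Q_j).$$
By Lemma 4 and (12), the function $f(t)=\mathbb E\dim Z[T_t]$ satisfies $-f'\ge\beta_k\ln(1/a)\,f$. Hence $f(1)\le a^{\beta_k}\dim Z$.

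By (1), $\operatorname{gr}_k(U_j\cap V_0)\subseteq Z[S_j]$. Averaging over $S_j$ therefore gives
$$\mathbb E\,d_k(U_j\cap V_0)\le a^{\beta_k}d_k(Q_j)/\beta_k .$$
Summing over $k$ with the coefficients of $w$ yields $\mathbb E\,w(U_j\cap V_0)\le\dim Q_j$.

*Step 3: All relays.* Definition 1 and subadditivity give $P_S\,w(V_0)\le(1-p)KDR_1$. The numbers $\gamma_k=\beta_kv_k/(KD)$ sum to one. By convexity and the arithmetic–harmonic mean inequality,
$$\Lambda\ge\sum_k\gamma_ka^{-\beta_k}\ge a^{-\sum_k\gamma_k\beta_k},\qquad\sum_k\gamma_k\beta_k\ge\Big(\sum_k\frac{\gamma_k}{\beta_k}\Big)^{-1}=\frac{KD}{\dim V_0}.$$
On success, $V\supseteq V_0$. Thus $KD/\dim V_0\ge G$ by (10), and for a secure code $KD/\dim V_0\ge G_Z$ by (11). Theorem 1 attains the resulting bound at every integer gain. ∎

## Appendix E: Proof of Theorem 4

We use two facts from [17]. A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set.

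Fix $\omega$, and write $\widehat\Sigma$ for the decoder's output. There are finitely many link states. For almost every input $x$, the following therefore hold in all link states at once:

- Every client message, every upload and $\widehat\Sigma$, viewed as functions of the input, are differentiable at $x$.
- If $\widehat\Sigma(x)=\Sigma(x)$, then these two maps have the same derivative at $x$.

Let $Q_{j,i}$ and $U_j$ be the row spaces of the Jacobians at $x$ of the client messages and the uploads. Their dimensions are at most $m_{j,i}$ and $m_j$.

Suppose that a direction $z$ is annihilated by $Q_j[S_j]$. Along $x+tz$, the messages received by relay $j$ change by $o(t)$. Its encoder is locally Lipschitz, so its upload also changes by $o(t)$. Thus $U_j$ annihilates $z$, which proves (1).

Suppose next that decoding is correct at $x$, and that $z$ is annihilated by every $U_j$ with $j\in A$. The decoder is locally Lipschitz, so $\widehat\Sigma$ changes by $o(t)$. Hence $\sum_iz_i=0$, which proves (2).

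The Jacobians thus define a linear code with the same message lengths. Its randomness is $(\omega,X)$, which is independent of $\tau$, and it succeeds on an event of probability $P_S$. Theorem 2 applies. ∎
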